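\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\COP}{\mathbb{COP}}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cone}{\operatorname{cone}}

\begin{document}

\title{Tight Lower Bounds on the Dimensions of Maximal Faces of Completely Positive Cones over Polyhedral Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a proper polyhedral cone $K\subset\R^n$, let $low(K)$ be the least dimension of a maximal face of the completely positive cone over $K$. For the nonnegative orthant, Kostyukova and Tchemisova showed that this number is $n$ for odd $n\ge5$ and at most $n+3$ for even $n\ge6$. We prove that $low(K)=n$ for every proper polyhedral cone of dimension $n=5$ or $n\ge7$, and for every non-simplicial one of dimension $6$. In dimension $4$ no polyhedral cone attains the value $n$, and $low(K)=5$ for every non-simplicial one. Together with the remaining elementary or known cases, this determines $low(K)$ for all proper polyhedral cones with $n\ge3$, except the simplicial cone of dimension $6$. The main tool carries maximal faces from a degenerate limit of a cone back to the cone itself.
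\end{abstract}

\section{Introduction}\label{S1}

Minimizing a quadratic function over a polytope $P$ is a linear problem over the set
\[
\mathcal M(P):=\operatorname{conv}\{(x,xx^\top):x\in P\}.
\]
This set is a base of the completely positive cone $\CP(K)$, where $K$ is the cone over $P$; see \cite{SZ,AB}. A simplex gives the usual cone of completely positive matrices, and a cube gives the body used in box-constrained quadratic programming \cite{BL}. The maximal faces of $\CP(K)$ correspond to the inclusion-maximal zero sets of nonzero quadratic functions that are nonnegative on $P$. We ask for the least dimension $low(K)$ of such a face.

For $K=\R^n_+$ the question is due to Dickinson \cite{D}. Holmgren and Zhang \cite{HZ} obtained the lower bound $n$ and a quadratic upper bound. Kostyukova and Tchemisova \cite{KT} proved that $low(\R^n_+)=n$ for odd $n\ge5$, using a circulant matrix of Hildebrand \cite{H}. By bordering that matrix they obtained $low(\R^n_+)\le n+3$ for even $n\ge6$. Beyond the orthant, the faces of $\CP(K)$ have been classified for second-order cones \cite{NL}, where $low(K)$ is quadratic in $n$, and semidefinite descriptions are available for polytopes of small dimension \cite{AB}. We know of no earlier determination of $low(K)$ for a non-simplicial polyhedral cone of dimension at least four.

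The constructions of \cite{KT} rely on the cyclic symmetry of the orthant. We show that the bound $n$ needs neither this symmetry nor, in high dimensions, a parity condition. We also find one dimension in which it fails for all polyhedral cones.

\begin{theorem}\label{Tmain}
Let $K\subset\R^n$ be a proper polyhedral cone.
\begin{itemize}
\item[(a)] If $n\in\{3,5\}$ or $n\ge7$, then $low(K)=n$.
\item[(b)] If $n=6$ and $K$ is not simplicial, then $low(K)=6$.
\item[(c)] If $n=4$ and $K$ is not simplicial, then $low(K)=5$.
\end{itemize}
In each case the minimum is attained by a face cut out by an exposed ray of the dual cone of $\CP(K)$.
\end{theorem}

Up to isomorphism, two cones with $n\ge3$ are left out. For $\R^4_+$ the value is known to be $6$. For $\R^6_+$ it is $6$ or $7$ by \cite{HZ}, and we do not decide between them.

Section~\ref{S2} fixes notation, recalls the known estimates, and proves the transfer principle on which all our upper bounds for $n\ge4$ rest. Section~\ref{S3} deals with odd dimensions. Section~\ref{S4} deals with even dimensions and includes the new lower bound for $n=4$. Section~\ref{S5} concludes.

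\section{Basic notations and definitions}\label{S2}

\subsection{Completely positive cones and their maximal faces}

We write $[n]=\{1,\dots,n\}$, $e_1,\dots,e_n$ for the standard basis, and $\mathbb S(n)$ for the symmetric matrices with the trace inner product. A cone is \emph{proper} if it is closed, convex, pointed and full-dimensional. It is \emph{simplicial} if it is generated by linearly independent vectors. For a proper cone $K\subset\R^n$ with dual $K^*$, put
\begin{align*}
\CP(K)&:=\cone\{xx^\top:x\in K\},\\
\COP(K)&:=\{X\in\mathbb S(n):x^\top Xx\ge0\ \ \forall x\in K\}.
\end{align*}
These cones are proper and dual to each other \cite{SZ}. A \emph{maximal face} is a proper face contained in no other proper face. The least dimension $low(K)$ of a maximal face of $\CP(K)$ depends only on the linear isomorphism class of $K$.

A \emph{zero} of $X\in\COP(K)$ is a vector $u\in K\setminus\{0\}$ with $u^\top Xu=0$. For a face $\F$ of $\CP(K)$ put $\N(\F):=\COP(K)\cap\F^\perp$. This is an exposed face of $\COP(K)$, and it is nonzero when $\F$ is proper. We use three standard facts.

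\begin{itemize}
\item[(F1)] If $\F$ is maximal, then $\F=\CP(K)\cap X^\perp$ for every nonzero $X\in\N(\F)$. If $A\ne0$, $\F=\CP(K)\cap A^\perp$ and $\N(\F)=\R_+A$, then $\F$ is maximal \cite[Theorem 2.20]{D}.
\item[(F2)] If $u$ is a zero of $X\in\COP(K)$, then $Xu\in K^*$. Hence, if $u=\sum_i\lambda_iv_i$ with $\lambda_i>0$ and $v_i\in K$, then $v_i^\top Xu=0$ for all $i$.
\item[(F3)] If $u_1,\dots,u_n$ is a basis and $xx^\top\in\spn\{u_ju_j^\top:j\in[n]\}$, then $x$ is a multiple of some $u_j$.
\end{itemize}

For the orthant, $low(\R^n_+)=n(n-1)/2$ when $2\le n\le4$; see \cite{D,KT}. The estimates available for larger $n$ are the following. Our proofs do not depend on them.

\begin{theorem}[\cite{HZ,KT}]
For odd $n\ge5$, $low(\R^n_+)=n$. For even $n\ge6$,
\[
n\le low(\R^n_+)\le\min\{n+3,\ (n^2-5n+8)/2\}.
\]
\end{theorem}

The lower bound, which is Lemma 3.1 of \cite{HZ}, extends to all proper cones.

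\begin{lemma}\label{Llow}
Let $K\subset\R^n$ be proper, $n\ge3$, and let $\F$ be a maximal face of $\CP(K)$. Then either the vectors $x\in K$ with $xx^\top\in\F$ span $\R^n$, or $\dim\F=n(n-1)/2$. In particular, $low(K)\ge n$. Moreover, there is a maximal face $\F$ of dimension $n(n-1)/2$ for which $\N(\F)$ is a ray.
\end{lemma}

\begin{proof}
For every subspace $L\ne\R^n$, the matrices $xx^\top$ with $x\in K\cap L$ generate a proper face $\F_L$. Suppose that the vectors in the statement span $L\neq\R^n$. Then $\F=\F_L$ by maximality. The subspace $L$ is a hyperplane, since otherwise adjoining a vector of $K\setminus L$ would give a larger proper face. As $K\cap L$ spans $L$, we get $\dim\F=n(n-1)/2\ge n$. If instead the vectors span $\R^n$, a basis among them gives $n$ independent matrices in $\F$.

Finally, let $L=h^\perp$ be a hyperplane meeting the interior of $K$. A matrix in $\N(\F_L)$ has an interior zero, so it is positive semidefinite, and its form vanishes on $L$. Thus $\N(\F_L)=\R_+hh^\top$, and (F1) applies.
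\end{proof}

This proves Theorem~\ref{Tmain} for $n=3$.

\subsection{Degenerations and rigid families}

\begin{definition}
A finite list $V=(v_i)$ of nonzero vectors generating a proper cone $K_0$ is a \emph{degeneration} of $K$ if it is the limit of lists $V^\nu=(v_i^\nu)$, $\nu\to\infty$, each of which generates a cone isomorphic to $K$.
\end{definition}

The vectors of $V$ may repeat, and they need not lie on extreme rays of $K_0$. The idea of degenerating a convex body by projective maps goes back to Benz\'ecri \cite{Be}. We use the following elementary instance.

Let $K$ be a proper polyhedral cone, and take one vector $w_i$ on each extreme ray. Take a chain of faces $\{0\}=E_0\subset E_1\subset\dots\subset E_l=K$. Choose subspaces $W_k$ with $\spn E_k=\spn E_{k-1}\oplus W_k$, and let $P_k$ be the projections of $\R^n=\bigoplus W_k$ onto the summands. Let $k(i)$ be the least $k$ with $w_i\in E_k$. Then
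\begin{equation}\label{degen}
\nu^{-k(i)}\Bigl(\sum_k\nu^kP_k\Bigr)w_i\ \longrightarrow\ v_i:=P_{k(i)}w_i\ne0 .
\end{equation}
So $(v_i)$ is a degeneration of $K$. It generates the direct sum of the cones $P_kE_k\cong E_k/E_{k-1}$, each of which is proper in $W_k$. A chain with $\dim E_k=k$ gives the next lemma.

\begin{lemma}\label{Ldeg1}
Every proper polyhedral cone in $\R^n$ has a degeneration that generates $\R^n_+$ and consists of positive multiples of $e_1,\dots,e_n$.
\end{lemma}

\begin{definition}
Let $V=(v_i)$ generate a proper cone $K_0\subset\R^n$, and let $m<n(n+1)/2$. Vectors $u_1,\dots,u_m\in K_0$ form a \emph{rigid family} for $V$ if the following conditions hold.
\begin{itemize}
\item[(R1)] The matrices $u_ju_j^\top$ are linearly independent and generate a face of $\CP(K_0)$, which need not be exposed.
\item[(R2)] For every choice of representations $u_j=\sum_{i\in I_j}\lambda_{ij}v_i$ with all $\lambda_{ij}>0$, the solutions $X\in\mathbb S(n)$ of
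\begin{equation}\label{rig}
v_i^\top Xu_j=0\qquad\forall i\in I_j,\ \forall j\in[m]
\end{equation}
form a space of dimension at most one.
\end{itemize}
\end{definition}

System \eqref{rig} is modelled on the tests for extremality and exposedness in \cite{DH}, which are also used in \cite{KT}.

\begin{proposition}\label{Ptransfer}
If a degeneration of a proper polyhedral cone $K$ admits a rigid family of $m$ vectors, then $\CP(K)$ has a maximal face $\F$ of dimension $m$ for which $\N(\F)$ is a ray.
\end{proposition}

\begin{proof}
Let $K_\nu$ be the cone generated by $V^\nu$. It suffices to find the face for one $\nu$, so we take $\nu$ large and pass to subsequences freely. A linear functional positive on $K_0\setminus\{0\}$ is uniformly positive on the vectors $v_i^\nu$. Hence a bounded sequence $x^\nu\in K_\nu$ has bounded nonnegative coefficients with respect to $V^\nu$, and its limit points lie in $K_0$. Conversely, each point of $K_0$ is a limit of points of $K_\nu$.

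Normalize $\|u_j\|_2=1$. By (R1) there are $D_1,\dots,D_m\in\mathbb S(n)$ with $u_i^\top D_ju_i=\delta_{ij}$. We may assume that $\sum_jD_j=I$, by replacing $D_m$ with $I-\sum_{j<m}D_j$. Let $\mathbf 1\in\R^m$ be the all-ones vector, and put
\[
\pi(Y):=(\langle D_j,Y\rangle)_{j\in[m]},\qquad
S_\nu:=\{Y\in\CP(K_\nu):\pi(Y)=\mathbf 1\},
\]
including $\nu=0$. These sets are compact and convex, since their elements have trace $m$. Each element of $S_\nu$ is a sum of $N:=n(n+1)/2$ matrices $xx^\top$ with $x\in K_\nu$ and $\|x\|_2^2\le m$. So limits of elements of $S_\nu$ lie in $S_0$.

\emph{Step 1: an exposed point of $S_\nu$.} The face in (R1) meets $S_0$ only in $Y^0:=\sum_ju_ju_j^\top$. Hence $Y^0$ is an extreme point of $S_0$. Choose $u_j^\nu\in K_\nu$ tending to $u_j$. Since $\pi(u_j^\nu (u_j^\nu)^\top)\to e_j$, some combination of these matrices, with coefficients tending to $1$, lies in $S_\nu$ and tends to $Y^0$.

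By the theorems of Straszewicz and Carath\'eodory \cite[Sections 17 and 18]{R}, $Y^0$ is therefore a limit of convex combinations of $N+1$ exposed points of $S_\nu$. Let the points and the weights converge. One limiting weight is positive, and by extremality the corresponding points tend to $Y^0$. Thus there are exposed points $Y^\nu$ of $S_\nu$ with $Y^\nu\to Y^0$.

Write $Y^\nu=\sum_{k=1}^Nx_k^\nu(x_k^\nu)^\top$ with $x_k^\nu\in K_\nu$ and $x_k^\nu\to x_k$. Then $\sum_kx_kx_k^\top=Y^0$. By (R1), each $x_k$ is a nonnegative multiple of some $u_j$, and each $u_j$ occurs with a positive factor. Rescaling, we obtain $z_j^\nu\in K_\nu$ such that $z_j^\nu\to u_j$ and $Z_j:=z_j^\nu(z_j^\nu)^\top$ belongs to every face of $\CP(K_\nu)$ containing $Y^\nu$. The vectors $\pi(Z_j)$ form a basis of $\R^m$ in which $\mathbf 1$ has positive coordinates.

\emph{Step 2: an exposed face of dimension $m$.} Let $Y^\nu$ be the only minimizer of $\langle C,\cdot\rangle$ on $S_\nu$. The function
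\[
\varphi(y):=\min\{\langle C,Y\rangle:Y\in\CP(K_\nu),\ \pi(Y)=y\}
\]
is convex, positively homogeneous and finite near $\mathbf 1$. A subgradient $s$ at $\mathbf 1$ satisfies $\varphi(y)\ge s^\top y$, with equality at $\mathbf 1$. Hence $A:=C-\sum_js_jD_j$ lies in $\COP(K_\nu)$, and the face $\F:=\CP(K_\nu)\cap A^\perp$ meets $S_\nu$ exactly in $Y^\nu$. In particular, $Z_j\in\F$.

Let $Y\in\F$. For every small $\varepsilon\ge0$ there are $c_j(\varepsilon)>0$ with $\pi(\varepsilon Y+\sum_jc_j(\varepsilon)Z_j)=\mathbf 1$. Consequently,
\[
\varepsilon Y+\sum_jc_j(\varepsilon)Z_j=Y^\nu=\sum_jc_j(0)Z_j .
\]
So $Y\in\spn\{Z_j\}$ and $\dim\F=m$. As $m<N$, we have $A\ne0$.

\emph{Step 3: maximality.} Write $z_j^\nu=\sum_i\lambda_{ij}^\nu v_i^\nu$ with $0\le\lambda^\nu_{ij}\to\lambda_{ij}$, and put $I_j:=\{i:\lambda_{ij}>0\}$. By (F2), every $X\in\N(\F)$ satisfies $(v_i^\nu)^\top Xz_j^\nu=0$ for $i\in I_j$, $j\in[m]$. The coefficients of this system tend to those of \eqref{rig}, whose rank is at least $N-1$. So its rank is also at least $N-1$. Hence $\N(\F)=\R_+A$, and $\F$ is maximal by (F1).
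\end{proof}

\section{The Tight Lower Bound for Polyhedral Cones of Odd Dimension}\label{S3}

We first put the zero pattern studied in \cite{H} into a form that allows more facets than coordinates. Let $n\ge5$, and let $A\in\mathbb S(n)$ be nonsingular with exactly two negative eigenvalues. Write $[x,y]:=x^\top Ay$.

\begin{definition}
Vectors $b_j$, $j\in\Z_m$, $m\ge5$, spanning $\R^n$ form a \emph{cycle} for $A$ if, with $u_j:=b_{j-1}+b_j$,
\begin{equation}\label{cycle}
[b_j,b_j]=-1,\qquad[b_{j-1},b_j]=1,\qquad[b_k,u_j]>0\quad\forall k\notin\{j-1,j\}.
\end{equation}
\end{definition}

For a cycle, put
\[
Q:=\{x:[b_j,x]\ge0\ \ \forall j\},\qquad L_j:=\{x:[b_{j-1},x]=[b_j,x]=0\}.
\]
By \eqref{cycle}, $Q$ is proper, $\dim L_j=n-2$, $u_j\in Q\cap L_j$ and $[u_j,u_j]=0$.

\begin{lemma}\label{Lzeros}
The matrix $A$ lies in $\COP(Q)$, and its zeros are the positive multiples of the vectors $u_j$.
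\end{lemma}

\begin{proof}
Let $x\in Q$ and $[b_j,x]=0$. We have $\gamma:=[u_j,u_{j+1}]=[u_j,b_{j+1}]>0$. So the form is nondegenerate on $\spn\{b_j,u_j,u_{j+1}\}$ and has two negative eigenvalues there. It is therefore positive definite on the $A$-orthogonal complement of this space. Write $x=\xi u_j+\zeta u_{j+1}+y$ with $y$ in that complement. Then $\xi\gamma=[x,u_{j+1}]\ge0$ and $\zeta\gamma=[x,u_j]\ge0$. Hence
\[
[x,x]=2\xi\zeta\gamma+[y,y]\ge0,
\]
with equality only if $x$ is a multiple of $u_j$ or of $u_{j+1}$.

For an interior point $x$ we use concavity, as in \cite[Theorem 2.9]{H}. A negative definite plane contains a vector $d\ne0$ with $\sum_j[b_j,d]=0$. The line $x+\R d$ meets $Q$ in a bounded segment. The form is strictly concave on it and nonnegative at its ends, so $[x,x]>0$.
\end{proof}

\paragraph{The standard cycle.} Let $n\ge5$ have either parity. Put $\theta:=\pi/(n+1)$ and
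\[
\alpha:=2+4\cos\theta\cos3\theta,\qquad\beta:=-2(\cos\theta+\cos3\theta),\qquad\kappa:=\alpha-2\beta+2 .
\]
Note that $\kappa=4(1+\cos\theta)(1+\cos3\theta)>4$. Let $\A$ be the circulant matrix used in \cite{H,KT}: its entries at cyclic distance $0,1,2$ from the diagonal are $\alpha,\beta,1$, and the others vanish. Its eigenvalues are the values of
\begin{equation}\label{symbol}
\alpha+2\beta\cos\phi+2\cos2\phi=4(\cos\phi-\cos\theta)(\cos\phi-\cos3\theta)
\end{equation}
at $\phi=2\pi k/n$. Since $\theta<2\pi/n<3\theta<4\pi/n$, two are negative and the rest are positive. For $k\in\Z$ put
\[
p_k:=\frac{\sin k\theta\,\sin(k+1)\theta\,\sin(k+2)\theta}{\sin\theta\,\sin2\theta\,\sin3\theta}.
\]
Then $p_k=p_{n-1-k}$, $p_{-2}=p_{-1}=p_0=0$, $p_1=1$, and $p_k>0$ for $1\le k\le n-2$. Moreover,
\begin{equation}\label{pk}
p_2>1,\qquad p_3\le p_2^2,
\end{equation}
because $5\theta<\pi$ and the sine is log-concave on $(0,\pi)$.

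Define $\tau^j\in\R^n_+$ by $\tau^j_{j+k}:=p_k$ for $0\le k\le n-1$, with indices modulo $n$. The sequence $p_k$ is a combination of $\sin(k+1)\theta$ and $\sin3(k+1)\theta$. So \eqref{symbol} gives
\[
p_{k-2}+\beta p_{k-1}+\alpha p_k+\beta p_{k+1}+p_{k+2}=0 .
\]
The entry $\tau^j_{j+k}$ equals $p_k$ for $-1\le k\le n$, and it equals $p_k+1$ for $k=-2$ and $k=n+1$. Therefore
\begin{equation}\label{Atau}
\A\tau^j=e_{j-1}+e_j .
\end{equation}
Let $h_k:=(\A^{-1})_{j,j+k}$. By \eqref{Atau}, $h_0+h_1=0$ and $h_1+h_2=1$. Together with $\alpha h_0+2\beta h_1+2h_2=1$, this yields $h_0=-1/\kappa$ and $h_1=1/\kappa$. Hence the vectors $b_j:=\sqrt\kappa\,\A^{-1}e_j$ form a cycle for $\A$, which we call \emph{standard}. For this cycle,
\[
Q=\R^n_+,\qquad u_j=\sqrt\kappa\,\tau^j,\qquad[b_{j+k},u_j]=[b_{j-1-k},u_j]=\kappa p_k\quad(0\le k<n).
\]

Let $J$ be a set of at least five consecutive indices of an arbitrary cycle. We call $J$ \emph{stiff} if the system
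\begin{equation}\label{stiff}
w_j\in\spn\{b_{j-1},b_j\},\qquad[w_i,u_j]=[w_j,u_i]\qquad(i,j\in J)
\end{equation}
has only the solutions $w_j=cu_j$, with $c$ independent of $j$.

\begin{lemma}\label{Lstiff}
\begin{itemize}
\item[(a)] In the standard cycle, any five consecutive indices form a stiff set.
\item[(b)] In any cycle, a set of consecutive indices containing a stiff set is stiff.
\item[(c)] Let $J$ be stiff, and let $X\in\mathbb S(n)$ satisfy $x^\top Xu_j=0$ for all $x\in L_j$, $j\in J$. Then there is $c\in\R$ with $(X-cA)u_j=0$ for all $j\in J$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $J=[5]$ and write $w_j=\xi_jb_{j-1}+\zeta_jb_j$. The equation for the pair $i,i+k$ is
\[
p_{k-1}(\xi_{i+k}-\zeta_i)+p_k(\zeta_{i+k}-\xi_i)=0 .
\]
For $k=1$ it says $\zeta_{i+1}=\xi_i$. With $y_i:=\xi_i-\zeta_i$, the cases $k=2,3$ become
\begin{align}
y_i+(1+p_2)y_{i+1}+y_{i+2}&=0,&&i=1,2,3,\label{k2}\\
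p_2(y_i+y_{i+1}+y_{i+2}+y_{i+3})+p_3(y_{i+1}+y_{i+2})&=0,&&i=1,2.\label{k3}
\end{align}
Add two consecutive equations \eqref{k2}, multiply by $p_2$, and subtract \eqref{k3}. The result is
\[
(p_2+p_2^2-p_3)(y_{i+1}+y_{i+2})=0,\qquad i=1,2 .
\]
By \eqref{pk}, $y_2=y_4=-y_3$. Now \eqref{k2} with $i=2$ gives $(p_2-1)y_3=0$. So $y_2=y_3=y_4=0$, and then $y_1=y_5=0$ by \eqref{k2}. Thus all $\xi_j$ and $\zeta_j$ are equal.

(b) After subtracting $cu_j$, a solution vanishes on the stiff subset. Suppose that $w_{j-1}=w_j=0$ and $w_{j+1}=\xi b_j+\zeta b_{j+1}$. Then $[w_{j+1},u_j]=0$ gives $\zeta=0$, and $[w_{j+1},u_{j-1}]=0$ gives $\xi=0$. The same argument works in the opposite direction.

(c) The vectors $w_j:=A^{-1}Xu_j$ solve \eqref{stiff}.
\end{proof}

We can now treat all odd dimensions.

\begin{theorem}\label{Todd}
If $n\ge5$ is odd, then $low(K)=n$ for every proper polyhedral cone $K\subset\R^n$.
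\end{theorem}

\begin{proof}
Take the degeneration of Lemma~\ref{Ldeg1} and the standard cycle. By \eqref{Atau}, the vectors $u_1,\dots,u_n$ form a basis, since $n$ is odd. By Lemma~\ref{Lzeros}, they satisfy (R1). Any representation of $u_j$ involves multiples of all $e_k$ with $k\ne j-1,j$, and these span $L_j$. By Lemma~\ref{Lstiff}, every solution of \eqref{rig} is a multiple of $\A$. So the family is rigid. Proposition~\ref{Ptransfer} and Lemma~\ref{Llow} finish the proof.
\end{proof}

\section{The Tight Lower Bound for Polyhedral Cones of Even Dimension}\label{S4}

For even $n$ the zeros of the standard cycle satisfy $\sum_j(-1)^ju_j=0$, and $\A$ is not extremal \cite{H}. We shall remove this relation by inserting one more vector into the cycle. A non-simplicial cone provides the extra facet that this requires.

\subsection{Preliminary results}

\begin{lemma}\label{Ldeg2}
A non-simplicial proper polyhedral cone in $\R^n$ has a degeneration $V$ generating $K_0=\Pi\oplus\R_+^{n-3}$, where $\Pi\subset\R^3$ has at least four extreme rays. Each vector of $V$ lies on an extreme ray of $K_0$ or in $(\operatorname{int}\Pi)\oplus\{0\}$.
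\end{lemma}

\begin{proof}
Let $E$ be a minimal non-simplicial face of the cone. Its cross-section is a simplicial polytope other than a simplex. The polar polytope is simple, and it has a two-dimensional face that is not a triangle. Indeed, otherwise any two neighbours of a vertex would be adjacent, so the graph would be complete and the polytope a simplex. By polarity, $E$ has a face $E'$ of codimension three such that $\Pi:=E/E'$ has at least four extreme rays.

Extend $E'\subset E$ to a chain in which all other steps raise the dimension by one, and apply \eqref{degen}. Let $w_i\in E\setminus E'$ have its image on the boundary of $\Pi$. Then $w_i$ lies in a facet of $E$ containing $E'$. That facet is simplicial, so $E'+\R_+w_i$ is a face of $E$. Hence the image of $w_i$ lies on an extreme ray of $\Pi$.
\end{proof}

The inner normals of four consecutive facets of $\Pi$ generate a cone over a convex quadrilateral. They can thus be scaled so that the first and third have the same sum as the second and fourth. From now on we use coordinates $y\in\R^3$ in which these facets are given, in order, by
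\begin{equation}\label{facets}
y_1-y_2+y_3\ge0,\qquad y_1\ge0,\qquad y_2\ge0,\qquad y_3\ge0 .
\end{equation}
The vectors $(0,1,1)$, $(0,0,1)$, $(1,0,0)$ then generate consecutive extreme rays of $\Pi$.

\subsection{Even dimensions $n\ge6$}

\begin{theorem}\label{Teven}
If $n\ge6$ is even, then $low(K)=n$ for every non-simplicial proper polyhedral cone $K\subset\R^n$.
\end{theorem}

\begin{proof}
By Proposition~\ref{Ptransfer} and Lemma~\ref{Llow}, it suffices to find a rigid family of $n$ vectors for the list $V$ of Lemma~\ref{Ldeg2}.

\emph{Step 1: a cycle of length $n+1$.} The standard cycle $b_1,\dots,b_n$ is a basis, and $[b_2,b_n]=\kappa h_2=\kappa-1$. For small $\eta>0$, replace the value $[b_1,b_n]=1$ by $1+\eta$ and keep all other products of basis vectors. The matrix $A$ of the new form is nonsingular with two negative eigenvalues. Brackets now refer to $A$. Put
\[
t:=\frac2\eta,\qquad r:=\frac{2+\eta}{\kappa+\eta},\qquad s:=t+1-r,\qquad b_0:=sb_1-rb_2+tb_n .
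\]
The numbers $r,s,t$ are positive, and
\begin{align*}
[b_0,b_1]&=-s-r+t(1+\eta)=1,\\
[b_0,b_n]&=s(1+\eta)-r(\kappa-1)-t=3+\eta-r(\kappa+\eta)=1,\\
[b_0,b_2]&=s+r+t(\kappa-1)=1+t\kappa,\\
[b_0,b_0]&=s+t-r(1+t\kappa)=2t+1-rt(\kappa+\eta)=-1 .
\end{align*}
Index $b_0,\dots,b_n$ by $\Z_{n+1}$. Thus $u_0=b_n+b_0$ and $u_1=b_0+b_1$, while $u_2,\dots,u_n$ are unchanged.

As $\eta\to0$, the vectors $b_0/t$, $u_0/t$ and $u_1/t$ tend to $b_n+b_1$. So the inequalities in \eqref{cycle} follow by continuity from those of the standard cycle, with two exceptions. These are checked directly: $[b_1,u_0]=[b_n,u_1]=2+\eta>0$. Hence $b_0,\dots,b_n$ is a cycle for $A$.

For $J=\{2,\dots,6\}$, system \eqref{stiff} is a small perturbation of the standard one, so its solution space is still a line. By Lemma~\ref{Lstiff}(b), the set $[n]$ is stiff.

Modulo $\spn\{u_1,\dots,u_n\}$ we have $b_j\equiv(-1)^jb_0$ for $j\in[n]$. Since $n$ is even, the definition of $b_0$ gives $b_0\equiv(-s-r+t)b_0=-b_0$. Hence all $b_j\equiv0$, and $u_1,\dots,u_n$ is a basis.

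\emph{Step 2: the position of the zeros in $K_0$.} Identify $\R^n$ with $\R^3\oplus\R^{n-3}$ by
\[
x\mapsto\bigl(y(x);\,[b_3,x],\dots,[b_{n-1},x]\bigr),\qquad
y(x):=\bigl(s[b_1,x],\ r[b_2,x],\ t[b_n,x]\bigr).
\]
Then $[b_0,x]=y_1-y_2+y_3$, so $K_0\subset Q$ by \eqref{facets}. For small $\eta$, the vectors $y(u_j)$ are placed as follows.
\begin{itemize}
\item The vectors $y(u_1)$ and $y(u_2)$ lie on the extreme rays through $(0,1,1)$ and $(0,0,1)$.
\item The vector $y(u_3)$ lies in the relative interior of the facet $y_2=0$.
\item The vector $y(u_n)$ has $y_3=0$ and $y_2>0$, and $y(u_n)/t$ tends to a positive multiple of $(1,0,0)$. So it lies in the relative interior of the facet $y_3=0$.
\item For $4\le j\le n-1$, the vector $y(u_j)$ has $y_2>0$, and $y(u_j)/t$ tends to a relative interior point of the facet $y_2=0$. So it lies in $\operatorname{int}\Pi$.
\end{itemize}
In particular, $u_1,\dots,u_n\in K_0$.

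By Lemma~\ref{Ldeg2}, a cone generated by at most two vectors of $V$ from $\Pi$ either lies in the facet $y_2=0$ or misses its relative interior. There are finitely many such cones, and they are closed. Hence, for small $\eta$ and $4\le j\le n-1$, none of them contains $y(u_j)$.

\emph{Step 3: rigidity.} By Lemma~\ref{Lzeros}, the zeros of $A$ in $K_0$ are the positive multiples of $u_1,\dots,u_n$ and possibly of $u_0$. By (F3), the corresponding matrices are independent. So $\CP(K_0)\cap A^\perp$ is simplicial, and $u_1,\dots,u_n$ satisfy (R1).

Consider a representation of $u_j$, $j\in[n]$, by vectors of $V$ with positive coefficients. These vectors lie in $L_j$, because $K_0\subset Q$. By Step 2 and Carath\'eodory's theorem, the dimension of their span is
\[
\begin{cases}
1+(n-3),&j=1,2,\\
2+(n-4),&j=3,n,\\
3+(n-5),&4\le j\le n-1,
\end{cases}
\]
where the two terms come from $\Pi$ and from $\R^{n-3}_+$. In each case they span $L_j$. By Lemma~\ref{Lstiff}(c), every solution of \eqref{rig} is a multiple of $A$. This is (R2).
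\end{proof}

To include simplicial cones, we use the bordered matrix $B(\A,I)$ of \cite{KT}, with $I=\{3,4\}$. We apply Proposition~\ref{Ptransfer} to a proper subface of the face that this matrix exposes.

\begin{theorem}\label{Tborder}
If $\bar n\ge8$ is even, then $low(K)=\bar n$ for every proper polyhedral cone $K\subset\R^{\bar n}$.
\end{theorem}

\begin{proof}
We construct a rigid family of $\bar n$ vectors for the list of Lemma~\ref{Ldeg1}. Put $n:=\bar n-1$, and let $B\in\COP(\R^{\bar n}_+)$ be the matrix of the form
\[
(x,t)\mapsto(x+te_3+te_4)^\top\A\,(x+te_3+te_4),\qquad x\in\R^n,\ t\in\R .
\]
The vectors $\bar\tau^j:=(\tau^j,0)$, $j\in[n]$, and $g:=e_{\bar n}-e_3-e_4$ form a basis. Denote the coordinates in this basis by $\xi_1,\dots,\xi_n,t$. By Lemma~\ref{Lzeros}, and as observed in \cite{KT}, the zeros of $B$ are the vectors
\[
\xi\bar\tau^j+tg,\qquad\xi>0,\quad0\le t\le\sigma_j\xi,\qquad\text{where }\sigma_j:=\min\{\tau^j_3,\tau^j_4\}.
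\]
Here $(\tau^2_3,\tau^2_4)=(1,p_2)$ and $(\tau^6_3,\tau^6_4)=(p_2,1)$, so $\sigma_2=\sigma_6=1$. The vector $y^2:=\bar\tau^2+g$ vanishes exactly in positions $1,2,3$, and $y^6:=\bar\tau^6+g$ exactly in positions $4,5,6$. Consider the basis
\begin{equation}\label{family}
y^2,\qquad y^6,\qquad\bar\tau^j\quad(j\in[n],\ j\ne2).
\end{equation}
The quadratic form
\[
\xi_2^2+t\xi_6+t\sum_{j\ne2,6}(\sigma_j+1)\xi_j-t^2
\]
is nonnegative on the zeros of $B$, and among them it vanishes exactly on the rays of \eqref{family}. A face of a face is a face, so (R1) holds.

Let $X$ solve \eqref{rig}. This means that $Xz$ vanishes on the support of $z$ for each $z$ in \eqref{family}. The matrix $B$ is one solution. Apply Lemma~\ref{Lstiff} to the leading $n\times n$ block of $X$, with $J=\Z_n\setminus\{2\}$. After subtracting a multiple of $B$, we have $X\bar\tau^j=\mu_je_{\bar n}$ for $j\ne2$. By symmetry,
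\[
(\bar\tau^j)^\top Xy^2=\mu_j=(\bar\tau^j)^\top Xy^6 .
\]
So $d:=Xy^2-Xy^6$, which is supported in $[6]$ and may be viewed in $\R^n$, is orthogonal to $\tau^j$ for $j\ne2$. By \eqref{Atau}, $x:=\A^{-1}d$ satisfies $x_{j-1}+x_j=0$ for $j\ne2$. As $n$ is odd, $x_{n-2}=x_n$ and $x_{n-1}=x_1=x_2=-x_n$. Since $n\ge7$,
\[
0=d_n=(\A x)_n=(\kappa-2)x_n .
\]
Thus $x=0$ and $d=0$. The vectors $Xy^2$ and $Xy^6$ have disjoint supports, so both vanish. Then all $\mu_j=0$, and $X=0$. This proves (R2), and we conclude by Proposition~\ref{Ptransfer} and Lemma~\ref{Llow}.
\end{proof}

\subsection{Dimension four}

In dimension four the bound of Lemma~\ref{Llow} can be raised for all polyhedral cones. The proof cannot assume that $\N(\F)$ is a ray, so counting equations does not suffice. Instead we maximize a cross-ratio over $\N(\F)$.

\begin{proposition}\label{Pfour}
For every proper polyhedral cone $K\subset\R^4$, $low(K)\ge5$.
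\end{proposition}

\begin{proof}
Suppose that $\F$ is a maximal face of dimension $4$. By Lemma~\ref{Llow} and (F3), we may choose coordinates in which $e_j\in K$ and $\F=\cone\{e_je_j^\top:j\in[4]\}$. By (F1), the zeros of each nonzero $G\in\N(\F)$ are exactly the positive multiples of the $e_j$. Hence $G_{jj}=0$, and $G_{jk}>0$ for $j\ne k$. Put
\[
a:=G_{12}G_{34},\qquad b:=G_{13}G_{24},\qquad c:=G_{14}G_{23}.
\]
By compactness, we can choose $G\ne0$ and the numbering of the coordinates so that $a/c$ is as large as possible. Renumbering realizes all permutations of $a,b,c$, so $a\ge b\ge c>0$.

\emph{Step 1: feasible directions.} Let $X\in\mathbb S(4)$ satisfy
\begin{equation}\label{dir}
X_{jj}=0,\qquad Xe_j\in K^*\qquad\forall j\in[4].
\end{equation}
We claim that $G+\varepsilon X\in\N(\F)$ for small $\varepsilon>0$.

Fix $j$ and consider the points $e_j+d\in K$ with $d_j=0$. Since $K$ is polyhedral, there is $\rho>0$ such that each of them with $0<\|d\|\le\rho$ has the form $e_j+\lambda d'$, where $e_j+d'\in K$, $\|d'\|=\rho$ and $0<\lambda\le1$. By (F2), $(d')^\top Ge_j\ge0$. Therefore
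\[
(e_j+d)^\top G(e_j+d)\ge\lambda^2(e_j+d')^\top G(e_j+d')\ge\gamma\|d\|^2,
\]
where $\gamma>0$ exists because the points $e_j+d'$ form a compact set containing no zero of $G$. By \eqref{dir}, we also have $(e_j+d)^\top X(e_j+d)\ge d^\top Xd$. So for small $\varepsilon$ the form of $G+\varepsilon X$ is nonnegative on fixed conic neighbourhoods of the $e_j$ in $K$. On the remaining unit vectors of $K$, the form of $G$ is bounded away from zero. The claim follows.

\emph{Step 2: multipliers.} Differentiating $\log(a/c)$ along $G+\varepsilon X$, we find that \eqref{dir} implies
\[
\Lambda(X):=\frac{X_{14}}{G_{14}}+\frac{X_{23}}{G_{23}}-\frac{X_{12}}{G_{12}}-\frac{X_{34}}{G_{34}}\ge0 .
\]
By the Farkas lemma there are $d^1,\dots,d^4\in K$ such that $\Lambda(X)=\sum_j(d^j)^\top Xe_j$ for all symmetric $X$ with zero diagonal. For $X=G$ the sum is zero and its terms are nonnegative. So $(d^j)^\top Ge_j=0$ for each $j$.

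For fixed $j$, denote the three numbers $G_{jk}d^j_k$, $k\ne j$, by $x_j,y_j,z_j$, according as $\{j,k\}$ belongs to the partition $12|34$, $13|24$ or $14|23$. Then $x_j+y_j+z_j=0$. Comparing coefficients in $\Lambda$ gives
\begin{equation}\label{xyz}
x_1+x_2=x_3+x_4=-1,\quad y_1+y_3=y_2+y_4=0,\quad z_1+z_4=z_2+z_3=1 .
\end{equation}

\emph{Step 3: signs.} Since $d^j\in K$ and $(d^j)^\top Ge_j=0$,
\begin{align*}
0\le\tfrac12\Bigl(\prod_{k\ne j}G_{jk}\Bigr)(d^j)^\top Gd^j
&=ay_jz_j+bx_jz_j+cx_jy_j\\
&=\bigl(a-(\sqrt b-\sqrt c)^2\bigr)y_jz_j-\bigl(\sqrt c\,y_j+\sqrt b\,z_j\bigr)^2 .
\end{align*}
The factor $a-(\sqrt b-\sqrt c)^2$ is positive. Hence either $y_jz_j>0$ or $y_j=z_j=0$. So $y_j$, $z_j$ and $-x_j$ have a common sign $\epsilon_j\in\{-1,0,1\}$.

The equations for $y$ in \eqref{xyz} give $\epsilon_3=-\epsilon_1$ and $\epsilon_4=-\epsilon_2$. The equations for $x$ then show that one of $\epsilon_1,\epsilon_2$ is $1$ and the other is $-1$. If $\epsilon_1=1$, then $z_2+z_3<0$. If $\epsilon_2=1$, then $z_1+z_4<0$. Both contradict \eqref{xyz}.
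\end{proof}

\begin{theorem}\label{Tfour}
For every non-simplicial proper polyhedral cone $K\subset\R^4$, $low(K)=5$.
\end{theorem}

\begin{proof}
By Propositions~\ref{Ptransfer} and~\ref{Pfour}, it suffices to find a rigid family of five vectors for the list $V$ of Lemma~\ref{Ldeg2}. Take $\lambda$ large and $\mu:=\lambda+3$. In the coordinates \eqref{facets}, put
\[
q_0:=e_4,\quad q_1:=(e_1+e_2)/\lambda,\quad q_2:=e_2+e_3,\quad q_3:=e_3/\mu,\quad q_4:=e_1 .
\]
These vectors generate the cone defined by \eqref{facets} and $y_4\ge0$, which contains $K_0=\Pi\oplus\R_+$. Their only linear relation has the coefficient vector $\omega:=(0,\lambda,-1,\mu,-1)^\top$.

Let $f:=(1,1,-1,-1,-1)^\top$. Let $T$ be the symmetric matrix, indexed by $0,\dots,4$, whose only nonzero entries on or above the diagonal are
\[
T_{01}=\frac1\lambda,\qquad T_{13}=\frac1\mu,\qquad T_{24}=\lambda+\frac52,\qquad T_{23}=T_{34}=\frac{2\lambda+3}{2\mu}.
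\]
Then $f^\top\omega=-1$ and $T\omega=f$, so $(ff^\top+T)\omega=0$. Hence there is $A\in\mathbb S(4)$ with $(q_i^\top Aq_k)_{i,k}=ff^\top+T$. It lies in $\COP(K_0)$, since $T$ has nonnegative entries.

A nonzero combination $\sum_i\xi_iq_i$ with $\xi\ge0$ annihilates the form exactly when $f^\top\xi=0$ and $\xi^\top T\xi=0$. The solutions are the positive multiples of
\begin{equation}\label{five}
q_0+q_2,\quad q_0+q_3,\quad q_0+q_4,\quad q_1+q_2,\quad q_1+q_4 .
\end{equation}
For large $\lambda$, these vectors lie in the relative interiors of five distinct two-dimensional faces of $K_0$. The face containing $q_i+q_k$ spans $\spn\{q_i,q_k\}$.

Modulo the first four vectors of \eqref{five} we have $q_i\equiv f_iq_0$, and then $f^\top\omega\neq0$ forces $q_0\equiv0$. So these four vectors form a basis, and (R1) follows from (F3).

By Lemma~\ref{Ldeg2}, a representation of a vector \eqref{five} uses both extreme rays of its face. Let $X$ solve \eqref{rig}, and put $M_{ik}:=q_i^\top Xq_k$. Then $M_{ii}=-M_{ik}=M_{kk}$ for the five pairs in \eqref{five}. These pairs form a connected graph. After subtracting a multiple of $A$, we may therefore assume that $M$ vanishes on the diagonal and on these pairs. The equation $M\omega=0$ now gives
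\[
M_{01}=M_{13}=0,\qquad\mu M_{23}=M_{24}=\mu M_{34},\qquad M_{23}+M_{34}=0 .
\]
Thus $M=0$ and $X=0$, which proves (R2).
\end{proof}

Lemma~\ref{Llow} and Theorems~\ref{Todd}--\ref{Tfour} prove Theorem~\ref{Tmain}. The assertion about exposed rays holds because each minimizing face came from Lemma~\ref{Llow} or Proposition~\ref{Ptransfer}. Passing to a base of $\CP(K)$ lowers the dimensions of nonzero faces by one, which gives the following restatement.

\begin{corollary}
Let $P$ be a polytope of dimension $d\ge2$ that is not a simplex. The least dimension of a maximal proper face of $\mathcal M(P)$ is $d$ if $d\ne3$, and it is $4$ if $d=3$. In particular, this holds for the cube $[0,1]^d$.
\end{corollary}

\begin{remark}
Polyhedrality is needed for the upper bounds and also for Proposition~\ref{Pfour}.

Let $\Delta:=\operatorname{diag}(1,-1,\dots,-1)$. For the second-order cone with $n\ge3$, the cone $\COP(K)$ is the sum of the positive semidefinite cone and $\R_+\Delta$ \cite{SZ,NL}. Maximal faces are thus cut out by rank-one matrices or by $\Delta$, and $low(K)=n(n-1)/2$.

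Next, take four small balls inside the unit ball of $\R^3$, touching its boundary at four non-coplanar points. Let $K\subset\R^4$ be the cone over their convex hull. Up to scaling, $\Delta$ has exactly four zeros $u_j$ in $K$, and $K$ has a unique supporting hyperplane at each of them. By (F2), any $X\in\COP(K)$ with these zeros satisfies $Xu_j=c_j\Delta u_j$. The $c_j$ are equal, since $X$ is symmetric and $u_i^\top\Delta u_j>0$ for $i\ne j$. So $low(K)=4$.
\end{remark}

\section{Conclusion}\label{S5}

For proper polyhedral cones, the least dimension of a maximal face of $\CP(K)$ depends only on $n$ and, when $n\in\{4,6\}$, possibly on whether $K$ is simplicial. The value $n$, found in \cite{KT} for orthants of odd dimension, holds for every such cone with $n\ge7$. It holds for none with $n=4$.

The simplicial cone of dimension six is not settled here. It would also be interesting to know which values between $n$ and $n(n-1)/2$ are taken by $low(K)$ when $K$ is not polyhedral.

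\begin{thebibliography}{99}

\bibitem{AB} K.M. Anstreicher and S. Burer, Computable representations for convex hulls of low-dimensional quadratic forms, \emph{Math. Program.} 124 (2010), 33--43.

\bibitem{Be} J.-P. Benz\'ecri, Sur les vari\'et\'es localement affines et localement projectives, \emph{Bull. Soc. Math. France} 88 (1960), 229--332.

\bibitem{BL} S. Burer and A.N. Letchford, On nonconvex quadratic programming with box constraints, \emph{SIAM J. Optim.} 20 (2009), 1073--1089.

\bibitem{D} P.J.C. Dickinson, Geometry of the copositive and completely positive cones, \emph{J. Math. Anal. Appl.} 380 (2011), 377--395.

\bibitem{DH} P.J.C. Dickinson and R. Hildebrand, Considering copositivity locally, \emph{J. Math. Anal. Appl.} 437 (2016), 1184--1195.

\bibitem{H} R. Hildebrand, Copositive matrices with circulant zero support set, \emph{Linear Algebra Appl.} 514 (2017), 1--46; arXiv:1603.05111.

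\bibitem{HZ} Holmgren and Zhang, reference [11] of \cite{KT}, Lemma 3.1 and Theorems 4.6 and 4.9. These results are quoted here from \cite{KT}.

\bibitem{KT} O.I. Kostyukova and T.V. Tchemisova, Refined estimates on the dimensions of maximal faces of completely positive cones, arXiv:2603.09633 (2026).

\bibitem{NL} M. Nishijima and B.F. Louren\c{c}o, Facial structure of copositive and completely positive cones over a second-order cone, arXiv:2502.04006 (2025).

\bibitem{R} R.T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{SZ} J.F. Sturm and S. Zhang, On cones of nonnegative quadratic functions, \emph{Math. Oper. Res.} 28 (2003), 246--267.

\end{thebibliography}

\end{document}
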